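# Short Convergence Proofs for the Douglas–Rachford Splitting Interior-Point Method with Logarithmically Homogeneous Self-Concordant Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the convergence theorems of Nie, Ma, Wen and Zhang for the Douglas–Rachford splitting interior-point method (DRSIP). We treat sums of logarithmically homogeneous self-concordant barriers on the factors of the cone, a class containing every barrier they list. Global convergence under Slater's condition follows from one growth inequality. Local quadratic convergence of the full-step iteration follows from one identity, under their blockwise form of strict complementarity and without uniqueness of the solution. Some restriction is necessary. Examples show that the global theorem and the local quadratic estimate are false for general barriers, and that the estimate is false under the weaker, relative-interior form of strict complementarity.

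**Keywords:** conic programming, Douglas–Rachford splitting, self-concordance, global convergence, quadratic convergence

**Mathematics Subject Classification:** 49M15, 65K05, 90C25, 90C51

## 1 Introduction

Let $\mathcal A:\mathbb R^n\to\mathbb R^m$ be linear and surjective, and let $\mathcal K=\mathcal K_1\times\cdots\times\mathcal K_p$ be a product of closed convex cones with nonempty interior. We study the pair

$$
\min\{\langle c,x\rangle:\ \mathcal Ax=b,\ x\in\mathcal K\}\quad\text{(P)},\qquad
\max\{b^Ty:\ \mathcal A^*y+s=c,\ s\in\mathcal K^*\}\quad\text{(D)}.
$$

The method DRSIP of Nie, Ma, Wen and Zhang [7] takes damped Newton steps on the Douglas–Rachford residual of the barrier problem while reducing the barrier parameter $\mu$. Their main results are global convergence [7, Theorem 3] and local quadratic convergence [7, Theorems 6 and 7].

The method is a relative of the smoothing Newton methods. Qi, Sun and Zhou [9] include the smoothing parameter in the merit function, and Chua and Li [1] smooth the projection onto a cone by a barrier. Convergence guarantees have been obtained by modifying the Newton system [4], by adding proximal terms [1], or by following a neighborhood of the central path, as in the self-concordant analysis of Dai, Diao, Liu and Zhang [2]. Pereira and Goulart [8] compare splitting and Newton steps on a closely related residual. Fast local convergence to nonisolated solutions was studied by Tseng [10] and by Engelke and Kanzow [3].

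We know of no analysis of DRSIP itself other than [7], and that analysis needs repair in three places.

- It relies on compact level sets of the residual [7, Proposition 2]. These can be unbounded: for the single constraint $x=1$ on $\mathbb R_+$, the residual tends to $-1$ as its argument tends to $-\infty$.
- The bound $\mu^{k+1}\le(1-\bar\eta)\mu^k$ in the global proof presupposes full steps.
- The local proof treats a term $\operatorname{dist}^2/\mu$ as $O(\operatorname{dist})$, although no hypothesis relates $\mu$ to the distance from the solution set.

### 1.1 Contributions

Call a barrier *standard* if it is a sum of logarithmically homogeneous self-concordant barriers on the factors $\mathcal K_i$. The logarithmic barriers of all four cones in [7, Table 1] are standard.

1. **Global convergence.** For standard barriers and under Slater's condition, we prove the whole conclusion of [7, Theorem 3] from every starting point. If the merit function stalled, the step sizes would be summable. A norm of the iterate grows by at most a constant times the step size, so the iterates would stay in a compact set, where the steps cannot shrink. For any barrier with positive definite Hessian, we also show that escape to infinity is the only possible failure.

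2. **Local convergence.** For standard barriers and under strict complementarity in the form of [7, Lemma 3(i)], we prove the conclusions of [7, Theorems 6 and 7], with a sharper estimate. The residual is locally an affine map plus $\mu$ times a smooth map, and this factor $\mu$ cancels the growth of the inverse Jacobian. This observation replaces Propositions 4 and 5 and Lemmas 4 and 5 of [7].

3. **Limits of the theorems.** We do not prove the statements of [7] for arbitrary barriers, because they are false in that generality. Section 5 gives counterexamples to the global theorem and to the local estimate. It also refutes the local estimate under the weaker strict complementarity of [7, Definition 2].

No result of [7] is used in our proofs. Two devices are borrowed. Pairing the iterates with a fixed strictly feasible point is classical in interior-point theory [11]. Comparing a step with the nearest solution comes from the error-bound literature [10, 12] and also appears in [7].

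### 1.2 Organization

Section 2 states the assumptions and the algorithm. Sections 3 and 4 contain the global and local proofs, Section 5 the counterexamples, and Section 6 the conclusions.

### 1.3 Notation

We write $P=\mathcal A^*(\mathcal A\mathcal A^*)^{-1}\mathcal A$, $Q=I-P$ and $R=P-Q$. Thus $P$ and $Q$ are complementary orthogonal projections, and $R$ is an isometry. The projection onto $\mathcal K$ is $\Pi_{\mathcal K}$. For a barrier $g$, put $H(x)=\nabla^2g(x)$, $\langle u,v\rangle_x=\langle u,H(x)v\rangle$ and $\|u\|_x^2=\langle u,u\rangle_x$. The letter $C$ denotes a positive constant that may change from line to line, and $a\asymp b$ means $b/C\le a\le Cb$.

## 2 The path-following algorithm

### 2.1 Assumptions

The first two assumptions are in force throughout.

**Assumption 1 (Slater's condition).** *There are $\hat x\in\operatorname{int}\mathcal K$ and $\hat s\in\operatorname{ri}\mathcal K^*$ with $\mathcal A\hat x=b$ and $c-\hat s\in\operatorname{range}\mathcal A^*$.*

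**Assumption 2.** *The function $g$ is closed and convex with domain $\operatorname{int}\mathcal K$. On that domain it is $C^3$ and $H(x)\succ0$.*

These are the assumptions of [7], except that strict convexity is read as $H\succ0$. That reading is used in [7] to make the Newton system solvable.

**Assumption 3 (Standard barrier).** *The cones $\mathcal K_i$ are pointed and $g(x)=\sum_i g_i(x_i)$. For some constants $\nu_i,\kappa>0$,*

$$
g_i(tx_i)=g_i(x_i)-\nu_i\log t\quad(t>0),\qquad
|D^3g_i(x_i)[h,h,h]|\le\kappa\,\langle h,\nabla^2g_i(x_i)h\rangle^{3/2}.
$$

We use two textbook consequences of Assumption 3 [6, Sections 2.1, 2.3 and 2.4], with $\nu=\sum_i\nu_i$.

- **(B1)** The map $-\nabla g_i$ is homogeneous of degree $-1$ and sends $\operatorname{int}\mathcal K_i$ onto $\operatorname{int}\mathcal K_i^*$. Moreover, $H(x)x=-\nabla g(x)$ and $\|x\|_x^2=\nu$.
- **(B2)** There is $r>0$ such that $\|y-x\|_x\le r$ implies $y\in\operatorname{int}\mathcal K$ and $\frac12H(x)\preceq H(y)\preceq2H(x)$.

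### 2.2 The residual mapping

The splitting parameter $\gamma$ of [7] is removed by replacing $(c,g)$ with $(\gamma c,\gamma g)$, so we take $\gamma=1$. For $z\in\mathbb R^n$ and $\mu>0$, let $x=\operatorname{prox}_{\mu g}(z)$ and $s=x-z$. These vectors are characterized by

$$
x-s=z,\qquad s=-\mu\nabla g(x). \tag{1}
$$

The Douglas–Rachford residual is

$$
F(z,\mu)=x-Q(2x-z-c)-P\hat x=P(x-\hat x)-Q(s-\hat s). \tag{2}
$$

Taking $x=\Pi_{\mathcal K}(z)$ and $s=x-z$ in (2) defines $\bar F(z)$. By Moreau's decomposition, the zero set $\Omega_0$ of $\bar F$ consists of the differences $x^*-s^*$ of complementary primal–dual feasible pairs.

**Lemma 1.** *(i) The maps $x,s,F$ are $C^2$ for $\mu>0$. If the eigenvalues of $\mu H(x)$ lie in $[\lambda,1/\lambda]$, with $0<\lambda\le1$, then $J=\partial_zF$ is invertible and $\|J^{-1}\|\le2/\lambda$.*

*(ii) $F(z,\mu)\to\bar F(z^*)$ as $(z,\mu)\to(z^*,0)$, for every $z^*\in\mathbb R^n$.*

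*Proof.* (i) The implicit function theorem applied to (1) gives smoothness and $D:=\partial_zx=(I+\mu H)^{-1}$. By (2), $2J=I+R(2D-I)$. The bound follows from $\|2D-I\|\le(1-\lambda)/(1+\lambda)$.

(ii) For $y\in\operatorname{int}\mathcal K$, monotonicity of $\nabla g$ gives $\langle z-x,y-x\rangle\le\mu\langle\nabla g(y),y-x\rangle$. Hence $x$ stays bounded. Each of its limit points $x'$ lies in $\mathcal K$ and satisfies $\langle z^*-x',y-x'\rangle\le0$ for all such $y$, so $x'=\Pi_{\mathcal K}(z^*)$. ∎

### 2.3 The Newton direction and the line search

Let $\Theta(z,\mu)=\frac12(\|F(z,\mu)\|^2+\mu^2)$. Fix $\alpha_1>0$, $\rho\in(0,1)$ and, as required in [7, Lemma 2], $0<\sigma<\bar\eta<1$.

**Algorithm 1 (DRSIP [7]).** Choose any $z^0$ and $\mu^0>0$. At $(z,\mu)=(z^k,\mu^k)$:

1. Set $\eta=\max\{1-\alpha_1\|F(z,\mu)\|,\bar\eta\}$ and $\Delta\mu=-\eta\mu$, and solve
$$
J\Delta z+\partial_\mu F\,\Delta\mu=-F. \tag{3}
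$$
2. Let $\tau^k$ be the first $\tau$ among $1,\rho,\rho^2,\dots$ for which $\mu+\tau\Delta\mu>0$ and
$$
\Theta(z+\tau\Delta z,\mu+\tau\Delta\mu)\le(1-2\sigma\tau)\,\Theta(z,\mu). \tag{4}
$$
3. Set $(z^{k+1},\mu^{k+1})=(z+\tau^k\Delta z,\ \mu+\tau^k\Delta\mu)$.

The positivity test excludes only the case $\eta=\tau=1$, after which the next Newton system would be undefined. Starting the trial steps at $\rho$, as the pseudocode in [7] does, changes nothing below.

Let $\Delta x$ and $\Delta s$ be the derivatives of $x$ and $s$ in the direction $(\Delta z,\Delta\mu)$. Equations (1)–(3) give

$$
\Delta x-\Delta s=\Delta z,\qquad \Delta s=-\eta s-\mu H(x)\Delta x, \tag{5}
$$

$$
P(x+\Delta x-\hat x)=0,\qquad Q(s+\Delta s-\hat s)=0. \tag{6}
$$

## 3 Global convergence analysis

Write $\Theta^k=\Theta(z^k,\mu^k)$. The first lemma is the usual Armijo argument.

**Lemma 2.** *The line search terminates. On each compact subset of $\mathbb R^n\times(0,\infty)$, its step sizes are bounded away from zero.*

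*Proof.* On such a set the directions are bounded and $\Theta$ is bounded away from zero. By (3), the directional derivative of $\Theta$ is $-\|F\|^2-\eta\mu^2\le-2\bar\eta\Theta$. For $\tau\le\frac12$, the left side of (4) is therefore at most $(1-2\bar\eta\tau)\Theta+C\tau^2$. Since $\sigma<\bar\eta$, (4) holds for all $\tau$ below a uniform positive threshold. ∎

Under Assumption 3 we measure the size of an iterate by

$$
V=\langle\hat s,x\rangle+\langle\hat x,s\rangle .
$$

Here $x\in\mathcal K$ and $s\in\mathcal K^*$, while $\hat x$ and $\hat s$ are interior points of these cones. Thus $\|x\|+\|s\|\le CV$.

**Lemma 3.** *Let Assumption 3 hold, and suppose that $\inf_k\mu^k>0$. There is a constant $C$ such that $V^{k+1}\le V^k+C\tau^k$ whenever $\tau^k\le\frac12$.*

*Proof.* Drop the index $k$, and put $H=H(x)$ and $\omega=\|\Delta x\|_x$. For $0\le t\le\tau$, let $x_t,s_t$ correspond to $z+t\Delta z$ and $\mu_t=(1-\eta t)\mu$. By (1) and (5), the two linearization errors coincide:

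$$
e_t:=x_t-x-t\Delta x=s_t-s-t\Delta s .
$$

Hence $V^{k+1}=V+\tau\Delta V+\langle\hat x+\hat s,e_\tau\rangle$, where $\Delta V=\langle\hat s,\Delta x\rangle+\langle\hat x,\Delta s\rangle$.

*The linear term.* By (6), the vectors $x+\Delta x-\hat x$ and $s+\Delta s-\hat s$ are orthogonal. By (B1) and (5), $s+\Delta s=\mu H((1-\eta)x-\Delta x)$. Therefore

$$
V+\Delta V=\langle\hat x,\hat s\rangle+\mu\langle x+\Delta x,(1-\eta)x-\Delta x\rangle_x
\le\langle\hat x,\hat s\rangle+\mu(\nu+\sqrt\nu\,\omega-\omega^2). \tag{7}
$$

*The error.* We claim that $\|e_\tau\|\le C\tau\omega$. By (2) and (6), the new residual is $(1-\tau)F+Re_\tau$. Since $\Theta$ decreases, $\|e_\tau\|\le2\sqrt{2\Theta^0}$. This proves the claim if $5\tau\omega\ge r$.

Suppose instead that $5\tau\omega<r$, and let $\bar H$ be the average of the Hessian on the segment $[x,x_t]$. By (1), $s_t-(1-\eta t)s=-\mu_t\bar H(x_t-x)$. Using (5), this becomes

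$$
e_t+\mu_t\bar He_t=t(\mu H-\mu_t\bar H)\Delta x .
$$

If $\|x_t-x\|_x\le r$, then (B2) gives $\frac\mu4H\preceq\mu_t\bar H\preceq2\mu H$. Taking the inner product with $e_t$ yields

$$
\|e_t\|^2+\tfrac\mu4\|e_t\|_x^2\le\mu t\omega\|e_t\|_x .
$$

Consequently $\|e_t\|\le\sqrt\mu\,t\omega$ and $\|e_t\|_x\le4t\omega$, so that $\|x_t-x\|_x\le5t\omega<r$. The continuous function $t\mapsto\|x_t-x\|_x$ starts at $0$ and thus never reaches $r$ on $[0,\tau]$. The estimate therefore holds at $t=\tau$, which proves the claim.

Combining the claim with (7) and $V\ge0$ gives

$$
V^{k+1}\le V+\tau(C+C\omega-\mu\omega^2).
$$

The bracket is bounded above because $\mu$ is bounded away from zero. ∎

**Theorem 1 (Global convergence).** *Let Assumptions 1 and 2 hold, and let $(z^k,\mu^k)$ be generated by Algorithm 1.*

*(i) Either $\Theta^k\to0$ or $\|z^k\|\to\infty$. Every accumulation point of $\{z^k\}$ is a root of $\bar F$.*

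*(ii) If Assumption 3 also holds, then $\Theta^k\to0$, $\mu^k\to0$, and $\{z^k\}$ is bounded.*

*Proof.* Suppose that the decreasing sequence $\Theta^k$ has a positive limit. Summing (4) gives $\sum_k\tau^k<\infty$. Hence $\mu^k=\mu^0\prod_{j<k}(1-\eta^j\tau^j)$ also has a positive limit. Since $\tau^k\to0$, Lemma 2 shows that $\{z^k\}$ has no bounded subsequence.

This proves the alternative in (i). If an accumulation point exists, then $\Theta^k\to0$, and the point is a root by Lemma 1(ii).

Under Assumption 3, the supposition is impossible: Lemma 3 and $\sum_k\tau^k<\infty$ would bound $V^k$, and hence $z^k$. Thus $\Theta^k\to0$, and so $\mu^k\to0$. Finally, $\langle x,s\rangle=\nu\mu$ and (2) give

$$
V=\langle\hat x,\hat s\rangle+\nu\mu-\langle x-\hat x,s-\hat s\rangle\le C+C\|F\|(1+V).
$$

As $F(z^k,\mu^k)\to0$, the sequence $V^k$ is bounded. ∎

## 4 Local convergence analysis

### 4.1 Strict complementarity condition

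Fix $z^*=x^*-s^*\in\Omega_0$, where $x^*=\Pi_{\mathcal K}(z^*)$, and write $d(z)=\operatorname{dist}(z,\Omega_0)$. We use strict complementarity in the explicit form of [7, Lemma 3(i)].

**Assumption 4.** *For each $i$, either $x_i^*\in\operatorname{int}\mathcal K_i$ and $s_i^*=0$, or $x_i^*=0$ and $s_i^*\in\operatorname{int}\mathcal K_i^*$.*

For linear programs this is the usual condition. For other cones it can be strictly stronger than [7, Definition 2], although [7, Lemma 3] asserts that the two are equivalent; see Example 3.

**Lemma 4.** *Under Assumptions 3 and 4, there are a matrix $M$ and a $C^1$ map $u$, defined near $(z^*,0)$, such that for $z$ near $z^*$ and small $\mu>0$,*

$$
\bar F(z)=M(z-z^*),\qquad F(z,\mu)=\bar F(z)+\mu\,u(z,\mu),\qquad \|J^{-1}\|\le C/\mu .
$$

*Proof.* Near $z^*$, the map $\Pi_{\mathcal K}$ keeps the blocks of the first kind in Assumption 4 and annihilates the others. So $\bar F$ is affine there.

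Substitute $x=\Pi_{\mathcal K}(z)+\mu v$ in (1). By homogeneity, the equations for the two kinds of block become

$$
v_i+\nabla g_i(z_i+\mu v_i)=0,\qquad\qquad \mu v_i+\nabla g_i(v_i)=z_i .
$$

At $(z^*,0)$ the first has a solution trivially, and the second has one by (B1). Their derivatives in $v_i$ at these solutions are $I$ and $\nabla^2g_i(v_i)\succ0$. The implicit function theorem gives a $C^1$ solution $v(z,\mu)$ near $(z^*,0)$. By (2), we may take $u=Rv$.

The diagonal blocks of $\mu H(x)$ are $\mu\nabla^2g_i(z_i+\mu v_i)$ and $\mu^{-1}\nabla^2g_i(v_i)$, respectively. Their eigenvalues lie in $[\mu/C,C/\mu]$, so Lemma 1(i) bounds $J^{-1}$. ∎

Near $z^*$, the set $\Omega_0$ thus coincides with $z^*+\ker M$, and linear algebra gives

$$
d(z)\asymp\|\bar F(z)\|. \tag{8}
$$

### 4.2 Local quadratic convergence

As in [7, (21)], consider the full-step iteration

$$
\eta=1-\alpha_1\|\bar F(z)\|,\qquad z^+=z+\Delta z,\qquad \mu^+=(1-\eta)\mu, \tag{9}
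$$

with $\Delta z$ given by (3) for $\Delta\mu=-\eta\mu$. It stops if it meets a root of $\bar F$; otherwise $\mu$ stays positive.

**Theorem 2 (Local convergence).** *Let Assumptions 1–4 hold, and let $\bar\mu>0$. There are $\delta,C>0$ with the following properties.*

*(i) If $\|z-z^*\|\le\delta$ and $0<\mu\le\bar\mu$, then*

$$
d(z^+)+\mu^+\le C\mu\,(d(z)+\mu)\le C\,(d(z)+\mu)^2. \tag{10}
$$

*(ii) If $\|z^0-z^*\|+\mu^0\le\delta$, then iteration (9) either stops at a root or converges to some $\hat z\in\Omega_0$, with*

$$
\|z^{k+1}-\hat z\|+\mu^{k+1}\le C\,(\|z^k-\hat z\|+\mu^k)^2 .
$$

*In particular, $z^k\to\hat z$ R-quadratically.*

*Proof.* (i) First let $\|z-z^*\|+\mu\le\delta_1$, with $\delta_1$ small. Put $\varepsilon=d(z)+\mu$, and let $\bar z$ be a point of $\Omega_0$ nearest to $z$. Then $\bar F(z)=M(z-\bar z)$, and $1-\eta=O(\varepsilon)$ by (8).

By Lemma 4, $J=M+\mu\,\partial_zu$ and $\partial_\mu F=u+\mu\,\partial_\mu u$. On substituting these in (3), the terms containing $M$ cancel:

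$$
J(z^+-\bar z)=\mu\big[\partial_zu\,(z-\bar z)-(1-\eta)u+\eta\mu\,\partial_\mu u\big]=O(\mu\varepsilon). \tag{11}
$$

Since $\|J^{-1}\|\le C/\mu$, we obtain $z^+-\bar z=O(\varepsilon)$. Thus $\Delta z=O(\varepsilon)$, and $z^+$ is still near $z^*$. Using (11) again,

$$
\bar F(z^+)=(J-\mu\,\partial_zu)(z^+-\bar z)=O(\mu\varepsilon).
$$

Now (8) and $\mu^+=(1-\eta)\mu=O(\mu\varepsilon)$ give (10).

For $\|z-z^*\|\le\delta_1/2$ and $\delta_1/2\le\mu\le\bar\mu$, the left side of (10) is bounded by continuity and $\mu\varepsilon\ge\delta_1^2/4$. So (10) holds there too, after enlarging $C$.

(ii) In the region $\|z-z^*\|+\mu\le\delta_1$ we have shown that

$$
\varepsilon^{k+1}\le C(\varepsilon^k)^2,\qquad \|\Delta z^k\|\le C\varepsilon^k .
$$

Take $C\ge1$, shrink $\delta_1$ so that $C\delta_1\le\frac12$, and set $\delta=\delta_1/(1+2C)$. By induction, $\varepsilon^{k+1}\le\varepsilon^k/2$ and $\|z^k-z^*\|+\mu^k\le\delta+2C\delta=\delta_1$ for all $k$. Hence $z^k$ converges to some $\hat z\in\Omega_0$, and

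$$
\varepsilon^k\le\|z^k-\hat z\|+\mu^k\le(1+2C)\varepsilon^k .
$$

The asserted inequality follows. ∎

**Remark 1.** Part (i) gives the estimate of [7, Theorem 6], and part (ii) gives the conclusion of [7, Theorem 7], whose proof also needs $\mu^0$ small. Neither uniqueness of the solution nor a relation between $d(z)$ and $\mu$ is required.

## 5 Counterexamples

All three examples satisfy Assumptions 1 and 2. They play no part in the proofs above.

### 5.1 Global convergence can fail for a general barrier

**Example 1.** Take $\mathcal K=\mathbb R^2_+$, $c=(1,1)$ and no equality constraints, so that $F=c-s$. (A third variable with constraint $x_3=1$, barrier $-\log x_3$ and $x_3^0=1$ can be appended without affecting the argument.) Let

$$
g(x)=\frac{e^{x_2}}{x_1}-x_1-x_2+\max\Big\{\frac1{x_2}-1,\,0\Big\}^4 .
$$

Run Algorithm 1 with $\alpha_1=1$, $\bar\eta=\frac12$ and $\mu^0=8$, from the point $z^0$ corresponding to $x^0=(T,\log T)$. We show that if $T$ is large, then $\mu^k\ge4$ for all $k$. All constants are independent of $T$ and $k$.

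Put $w=e^{x_2}/x_1$ and $q(z)=z_2-\log z_1$. For $x_2\ge1$ we have $s=\mu(1+w/x_1,\,1-w)$. In particular $\Theta^0\le C$, so $s^k=x^k-z^k$ is bounded for all $k$.

Consider an iterate with $\mu\ge2$, $z_1\ge T/2$ and $q(z)\ge-1$. Then $x_2\ge1$ and $\log w=q(z)+O(1)$. The bound on $s_2$ bounds $w$ from above. Hence

$$
w\asymp1,\qquad q(z)\le C. \tag{12}
$$

Call such an iterate *good* if moreover $\mu\ge4$. The initial iterate is good, with $q(z^0)\ge0$.

At a good iterate $s_1\ge4$, so $\|F\|\ge3$ and $\eta=\frac12$. By (5) and (6), $\Delta s=c-s$ and $\mu H\Delta x=s/2-c$. With $\theta=\Delta x_1/x_1$, the last system reads

$$
\mu w(2\theta-\Delta x_2)=x_1(s_1/2-1),\qquad \mu w(\Delta x_2-\theta)=s_2/2-1 .
$$

Thus $\theta\asymp z_1$ and $\Delta x_2=\theta+O(1)$. Since $x=z+O(1)$ and $\Delta z=\Delta x+O(1)$, it follows that $\Delta z_1\asymp z_1^2$ and $\Delta z_2=\Delta z_1/z_1+O(1)$. With $\lambda=\tau\Delta z_1/z_1>0$, the next iterate satisfies

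$$
q(z^+)=q(z)+\lambda-\log(1+\lambda)+O(\tau). \tag{13}
$$

It also has $\mu^+\ge2$ and $z_1^+>z_1$. So either $q(z^+)<-1$ or (12) applies to it, and in both cases $q(z^+)\le C$. Now (13) gives $\lambda\le C$, whence

$$
\frac1{z_1}-\frac1{z_1^+}=\frac{\tau\Delta z_1}{(1+\lambda)z_1^2}\ge\frac\tau C .
$$

If iterates $0,\dots,k$ are good, summation gives $\sum_{j\le k}\tau^j\le C/T$. Then $\mu^{k+1}\ge8(1-C/T)$, and $q(z^{k+1})\ge-C/T$ by (13). For large $T$, iterate $k+1$ is therefore good, which closes the induction. Neither $\mu^k$ nor $\Theta^k$ tends to zero.

### 5.2 The quadratic estimate can fail for a general barrier

**Example 2.** Minimize $x$ over $\mathbb R_+$ with $g(x)=1/x$. Then $F=1-s$, $\Omega_0=\{-1\}$, and Assumption 4 holds. At $z=\sqrt\mu-1$ we have $x=\sqrt\mu$ and $s=1$. Equations (5) and (6) give $\Delta s=0$ and $\Delta x=-\eta x/2$. Hence $d(z^+)\ge\sqrt\mu/2$, while $(d(z)+\mu)^2=O(\mu)$ as $\mu\to0$.

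### 5.3 The quadratic estimate can fail under weaker strict complementarity

**Example 3.** On $\mathbb S^2_+\times\mathbb R_+$, with the standard barrier $-\log\det X-\log t$, consider

$$
\min\{t:\ X_{11}=1,\ X_{22}=t\}.
$$

The dual slacks have the form $(\operatorname{diag}(v,y),\,1-y)$. The primal solution is $(\operatorname{diag}(1,0),0)$, and the optimal slacks are those with $v=0$ and $0\le y\le1$. Every point of $\Omega_0$ thus has a diagonal matrix part.

Let $z^*$ correspond to $y=\frac12$. Then $-s^*$ lies in the relative interior of the normal cone at $x^*$. So [7, Definition 2] holds, although Assumption 4 does not.

For small $\theta>0$, take

$$
\mu=\theta^2,\qquad
X=\begin{pmatrix}1&\theta\\ \theta&3\theta^2\end{pmatrix},\qquad
S=\frac12\begin{pmatrix}3\theta^2&-\theta\\ -\theta&1\end{pmatrix},\qquad t=2\theta^2 .
$$

Since $XS=\mu I$ and $t/2=\mu$, these data satisfy (1) at $z=(X-S,\,t-\frac12)=z^*+O(\theta)$. By (6), the linearized primal and dual points have the form

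$$
(\tilde X,\tilde t)=\left(\begin{pmatrix}1&a\\ a&\tilde t\end{pmatrix},\tilde t\right),\qquad
(\tilde S,1-y)=(\operatorname{diag}(v,y),\,1-y).
$$

Differentiating the complementarity equations gives

$$
\tilde XS+X\tilde S=(2-\eta)\mu I,\qquad \tilde t/2+2\theta^2(1-y)=(2-\eta)\mu .
$$

The $(1,2)$ entry yields $a=\theta(1-2y)$. Subtracting the scalar equation from the $(2,2)$ entry yields $a=\theta(10y-4)$. Hence $a=\theta/6$.

The matrix part of $z^+$ is $\tilde X-\tilde S$, so $d(z^+)\ge\theta/6$, whereas $(d(z)+\mu)^2=O(\theta^2)$. The mechanism resembles the slow convergence of Newton's method near critical multipliers [5].

## 6 Conclusions

For standard barriers, global convergence of DRSIP under Slater's condition reduces to the inequality $V^{k+1}\le V^k+C\tau^k$. Under blockwise strict complementarity, local quadratic convergence of its full-step version reduces to identity (11). The examples show that Assumption 3 cannot be dropped from either result, and that Assumption 4 cannot be replaced in (10) by the relative-interior condition. A quadratic estimate for degenerate semidefinite programs would therefore need a further hypothesis or a modified step.

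## References

[1] Chua, C. B., Li, Z.: A barrier-based smoothing proximal point algorithm for NCPs over closed convex cones. SIAM J. Optim. **23**(2), 745–769 (2013)

[2] Dai, Y.-H., Diao, R., Liu, X.-W., Zhang, R.-J.: Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376 (2026)

[3] Engelke, S., Kanzow, C.: Improved smoothing-type methods for the solution of linear programs. Numer. Math. **90**, 487–507 (2002)

[4] Huang, Z.-H., Qi, L., Sun, D.: Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP. Math. Program. **99**, 423–441 (2004)

[5] Izmailov, A. F., Solodov, M. V.: Newton-Type Methods for Optimization and Variational Problems. Springer (2014)

[6] Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM (1994)

[7] Nie, H.-T., Ma, J.-R., Wen, Z.-W., Zhang, F.: An operator splitting-based interior-point method for conic linear programming

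[8] Pereira, G. B., Goulart, P. J.: A unified view of operator splitting and interior-point methods. arXiv:2611.31084 (2026)

[9] Qi, L., Sun, D., Zhou, G.: A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities. Math. Program. **87**, 1–35 (2000)

[10] Tseng, P.: Error bounds and superlinear convergence analysis of some Newton-type methods in optimization. In: Nonlinear Optimization and Related Topics, pp. 445–462. Kluwer (2000)

[11] Wright, S. J.: Primal-Dual Interior-Point Methods. SIAM (1997)

[12] Yamashita, N., Fukushima, M.: On the rate of convergence of the Levenberg–Marquardt method. Computing Suppl. **15**, 239–249 (2001)
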